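# Exact Consistency in Online Inverse Optimization of MILPs: Finite Time, or About Half a Logarithm per Missing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online inverse optimization, a learner predicts the optimal solutions of a sequence of mixed integer linear programs (MILPs) that share unknown objective weights. Offline, gradient-based methods become exact after finitely many steps. Kitaoka (2024) asked when this also happens online, what prevents it, and how it relates to finite regret. We answer these questions in terms of one integer, the codimension $k$ of the set of weights consistent with the whole data stream.

For every sequence of MILPs and almost every true weight, the mistakes can stop if and only if $k=0$, and projected subgradient descent then stops. When $k\ge1$, a single learner is asymptotically optimal on every sequence. For i.i.d. semialgebraic MILP models, the optimal number of mistakes in $T$ rounds lies asymptotically between $0.39\,k\ln T$ and $0.5\,k\ln T$. For arbitrary sequences of MILPs with boundedly many vertices it is at most $(k/2+o(1))\log_2T$, and this constant is sharp. Finally, on arbitrary compact feasible regions, a cumulative prediction error of $(k+o(1))\log_2T$ is achievable together with finite regret. No margin or curvature assumption is used.

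## 1. Introduction

Inverse optimization infers an objective from decisions that were optimal for it. We consider a forward problem with state $s$, feasible region $X(s)$ and feature map $f$:

$$a^*(\theta,s)\in\arg\max_{a\in A(s)}\theta^\top a,\qquad A(s):=f(X(s),s)\subset\mathbb R^d .$$

In round $t$ the learner predicts $\hat a_t\in A(s_t)$ and then observes $a_t=a^*(\theta^*,s_t)$, where $\theta^*\in\Theta$ is unknown. We measure mistakes, prediction error and regret:

$$M_T=\sum_{t\le T}\mathbf 1\{\hat a_t\ne a_t\},\qquad P_T=\sum_{t\le T}\|\hat a_t-a_t\|,\qquad R_T=\sum_{t\le T}\theta^{*\top}(a_t-\hat a_t).$$

For a finite data set, Kitaoka (2024) showed that the consistent weights form a set with nonempty relative interior for almost every $\theta^*$. He deduced that projected subgradient descent (PSGD) reproduces every observation after finitely many iterations. His conclusion leaves three questions open. Can exact consistency be reached in finitely many rounds online? Is vanishing thickness of the consistent set the obstruction? How does finite-step attainment relate to finite regret?

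Later work gave sufficient conditions, namely M-convexity (Oki and Sakaue, 2026) and a uniform margin (Kitaoka, 2026b). These conditions can fail as soon as the problem data vary continuously. Finite regret does not close the gap, because a decision can be almost optimal and still be far from the observed one.

We show that the deciding quantity is the number $k$ of dimensions that the consistent set loses in the limit.

### Contributions

- We characterize finite-step attainment. If $k=0$, PSGD stops making mistakes. If $k\ge1$, no learner does, outside a null set of true weights (Theorem 4.1).
- We show that a volume-based vote is optimal up to a factor $1+o(1)$ on every sequence, and we find its exact worst-case rate $(k/2)\log_2T$ (Theorem 4.2).
- Our main result determines the optimal number of mistakes in each i.i.d. semialgebraic MILP model, at almost every true weight, to within a factor $1.28$ (Theorem 4.4). No rate between constant and logarithmic occurs. A single binary variable can move a model from $k=0$ to $k=d-1$ (Example 4.6).
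- We bound the prediction error by $(k+o(1))\log_2T$ on arbitrary compact feasible regions, with a learner that also has finite regret (Theorem 4.7).

**Table 1.** Guarantees for online inverse optimization. The last three rows hold for almost every true weight.

| Work | Condition | Guarantee |
|---|---|---|
| Gollapudi et al. (2021); Sakaue (2026) | Bounded actions | Finite regret; no bound on mistakes |
| Oki and Sakaue (2026) | M-convex sets | $O(d\log d)$ mistakes |
| Kitaoka (2026b) | Uniform margin | Finitely many mistakes |
| Fatemi et al. (2026) | I.i.d. states | Mismatch probability of order $d/T$ |
| Theorem 4.1 | Any MILP sequence | Finitely many mistakes iff $k=0$ |
| Theorem 4.4 | I.i.d. semialgebraic | Optimal $M_T/\ln T$ between $0.39k$ and $0.5k$ |
| Theorem 4.7 | Any compact sets | $P_T\le(k+o(1))\log_2T$ and finite regret |

Section 2 reviews related work, Section 3 gives the setting and algorithms, and Section 4 states the results. Section 5 explains the ideas, Sections 6–9 contain the proofs, and Section 10 concludes.

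## 2. Related Work

**Regret in online inverse optimization.** Bärmann et al. (2018) obtained $O(\sqrt T)$ regret. Gollapudi et al. (2021) and Sakaue et al. (2025) obtained $O(d\log T)$. Horizon-free bounds go back to Gollapudi et al., and Sakaue (2026) determines their optimal dependence on $d$. These results concern objective values. Dong et al. (2018) prove $O(\sqrt T)$ bounds for a prediction loss under strong convexity assumptions, which exclude MILPs.

**Finite-step attainment.** Kitaoka (2026a) bounds the offline margin for integer programs, using Graver bases among other tools. Kitaoka (2026b) obtains finitely many online mistakes under a uniform margin by skipping updates on correct rounds. Theorem 4.1(A) is this perceptron-type argument with normalized steps. Our contribution there is the converse.

**Generalization and learning curves.** Fatemi et al. (2026) give distribution-free mismatch bounds in terms of $d$. Our bounds apply to each individual model and depend on $k$, which may be much smaller.

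In binary classification, Haussler et al. (1994) related the mistakes of the Bayes rule to information gain. Amari (1993) derived an entropic error of $d/t$ for regular models. Opper and Haussler (1991) computed a Bayes error of about $0.44\,d/t$ for the isotropic perceptron by methods of statistical mechanics. Theorem 4.4 is a rigorous, almost-sure counterpart for MILPs, including non-identifiable ones. The form of its lower bound, valid for almost every parameter, follows Rissanen (1984). Finite-mistake learnability for *all* targets in a binary class is characterized by Bousquet et al. (2021).

**Techniques taken from earlier work.** Algorithm 2 is the classical halving rule. The $\log_4$ bound for randomized halving is also known (see Brânzei and Peres, 2019). The doubling update in Algorithm 3 is that of Joshi et al. (2025). Using dyadic scales to obtain horizon-free regret is not new either (see Sakaue, 2026, and its references), and we do not claim the regret bound in Theorem 4.7(A) as a contribution. Lemma 6.1(B) adapts the isolation argument of Mulmuley et al. (1987) and Beier and Vöcking (2006).

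## 3. Problem Setup and Algorithms

**Assumption 3.1.** The weight space $\Theta$ is a compact convex subset of the unit ball that spans $\mathbb R^d$ linearly, and $D:=\dim\Theta\ge1$. Each $A(s)$ is a nonempty compact subset of the ball of radius $1/2$. The states are fixed in advance, or are drawn independently of $\theta^*$ and of the learner.

This assumption is in force throughout. It covers the simplex ($D=d-1$) and the ball ($D=d$). Since $\|\hat a_t-a_t\|\le1$, the error $P_T$ dominates the cumulative squared prediction loss of features.

We write $\operatorname{vol}$ for $D$-dimensional volume, normalized so that $\operatorname{vol}\Theta=1$. "Almost every weight" refers to this measure. Let $V_0$ be the direction space of the affine hull of $\Theta$, let $\Pi$ be the orthogonal projection onto $V_0$, and let $B$ be the unit ball of $V_0$.

A state is *polyhedral* if $\operatorname{conv}A(s)$ is a polytope, and $Y(s)$ then denotes its vertex set. Bounded MILPs with piecewise linear features are polyhedral.

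We always take $\theta^*$ such that every $a_t$ is the unique maximizer. By Lemma 6.1(B) with $\eta=0$, this excludes only a null set.

A *learner* is any measurable rule that computes $\hat a_t$ from $a_1,\dots,a_{t-1}$, a random seed, and the entire state sequence. Our lower bounds therefore allow knowledge of future states. Our algorithms do not use such knowledge.

**Definition 3.2.** For $T\le\infty$, the consistent set is

$$K_T=\{\theta\in\Theta:\ \theta^\top(a_t-a)\ge0\ \text{ for all } t\le T,\ a\in A(s_t)\}.$$

Its limiting codimension is $k=k(\theta^*):=D-\dim K_\infty$.

**Algorithm 1 (PSGD on mistakes).** Fix $\beta>0$ and $\theta^1\in\Theta$. Predict $\hat a_t=a^*(\theta^t,s_t)$. After a correct round, keep $\theta^t$. After the $m$th mistake, set

$$\theta^{t+1}=\operatorname{Proj}_\Theta\big(\theta^t-\beta m^{-1/2}u\big),\qquad u=\frac{\Pi(\hat a_t-a_t)}{\|\Pi(\hat a_t-a_t)\|}.$$

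**Algorithm 2 (volume vote).** For $y\in Y(s_t)$, let $p_t(y)$ be the fraction of the volume of $K_{t-1}$ on which $y$ is optimal. Predict a vertex with the largest $p_t(y)$. If $K_{t-1}$ has zero volume, predict arbitrarily.

**Algorithm 3 (multiscale vote).** Let $\tau_0=0$ and $\tau_i=2^{-i}$ for $i\ge1$. The voters are the pairs $(\theta,i)\in\Theta\times\mathbb Z_{\ge0}$, with initial weight density $1/((i+1)(i+2))$. A voter approves $a\in A(s_t)$ if $a$ is within $\tau_i$ of optimal for $\theta$. In each round:

1. Predict a point with the largest approving weight. One exists by upper semicontinuity.
2. Give weight zero to the voters that do not approve $a_t$.
3. Double the weight of the voters that approve $a_t$ but not $\hat a_t$.

**Remark 3.3.** A uniform margin implies $k=0$. The converse fails: rescaling $A(s_t)$ by $1/t$ destroys the margin and leaves $K_\infty$ unchanged. Also, a correct prediction $a^*(\theta^t,s_t)$ has zero suboptimality loss. We count wrong predictions because ties can make that loss zero without identifying the decision.

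## 4. Main Results

### 4.1 Characterization of finite-step attainment

**Theorem 4.1.**

(A) If $k(\theta^*)=0$, so that $K_\infty$ contains a ball $\theta^\circ+\rho B$, then Algorithm 1 satisfies

$$M_\infty\le\Big(\frac{\operatorname{diam}(\Theta)^2+\beta^2}{\beta\rho}\Big)^2 .$$

(B) Let the states be polyhedral and fix any learner. For almost every $\theta^*$ with $k(\theta^*)\ge1$, we have $M_\infty=\infty$ almost surely. For a fixed sequence and a deterministic learner, the exceptional weights lie in countably many hyperplanes of the affine hull of $\Theta$.

Thus, up to a null set, PSGD attains exact consistency whenever any learner does. The null set is unavoidable, since a learner may have one particular $\theta^*$ built in.

### 4.2 The optimal number of mistakes on arbitrary sequences

Let $M_T^{\rm vote}$ denote the number of mistakes of Algorithm 2.

**Theorem 4.2.** Let the states be polyhedral.

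(A) For every learner and almost every $\theta^*$, almost surely $M_T^{\rm vote}\le(1+o(1))M_T+O(1)$.

(B) If $\sup_t|Y(s_t)|<\infty$, then $M_T^{\rm vote}\le(k/2+o(1))\log_2T$ for almost every $\theta^*$.

(C) For all $1\le k\le D$ there is an instance with two vertices per state, and with codimension $k$ almost everywhere, on which every learner makes at least $(k/2-o(1))\log_2T$ mistakes, almost surely for almost every $\theta^*$.

### 4.3 The optimal number of mistakes in a given MILP model

Repeating states can slow the growth of $M_T$ arbitrarily. A lower bound for each individual model therefore needs some structure.

**Assumption 4.3.** The states are polyhedral and i.i.d. in a bounded open semialgebraic set $S\subset\mathbb R^p$. Their density $q$ is positive, continuous and bounded on $S$. The set $\{(s,y):y\in Y(s)\}$ is semialgebraic.

By the Tarski–Seidenberg theorem, the last condition holds for bounded MILPs whose integer variables have a fixed finite range and whose data and features are semialgebraic. The constraint matrix may depend on $s$.

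Define the convex function

$$\Psi(\theta)=\int_S\max_{y\in Y(s)}\theta^\top y\,ds .$$

Its derivatives are taken within the affine hull of $\Theta$. Put

$$\kappa=2\ln2+\pi^2/6-\ln^22=2.5507\ldots,\qquad 1/\kappa>0.392 .$$

**Theorem 4.4.** Under Assumption 4.3, for almost every $\theta^*$ we have $k=\operatorname{rank}\nabla^2\Psi(\theta^*)$ almost surely. Moreover, for every learner and almost every $\theta^*$, almost surely

$$\liminf_{T\to\infty}\frac{M_T}{\ln T}\ \ge\ \frac k\kappa,\qquad\qquad \limsup_{T\to\infty}\frac{M^{\rm vote}_T}{\ln T}\ \le\ \frac k2 .$$

When $k=1$, the lower bound improves to $1/2$.

The constants do not depend on $d$, on the size of the MILP, on the number of vertices, or on the density.

**Corollary 4.5.** Under Assumption 4.3, the following are equivalent.

1. Some learner makes finitely many mistakes, almost surely for almost every $\theta^*$.
2. There is a finite family of hyperplanes such that, for almost every state, the optimal vertex is unique at every relative interior point of $\Theta$ off these hyperplanes.

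**Example 4.6 (mixing integer and continuous variables).** Fix the constraint matrix and a linear feature map $x\mapsto Fx$, and let only the right-hand side vary.

For a pure LP, or a pure integer program with an integer matrix, there is a finite test set $\mathcal G$: the circuits or the Graver basis (Graver, 1975). Every difference $x'-x$ of feasible points is a nonnegative combination of elements of $\mathcal G$ that are feasible directions at $x$. Hence all weights with the same signs of $\theta^\top Fg$, $g\in\mathcal G$, have the same optima. So $k=0$ off finitely many hyperplanes.

Now take $y\in\mathbb R^d$ and one binary variable $z$, with features $y$ and constraints

$$|y_i|\le z,\qquad |y_i-b_i|\le1-z\qquad(i=1,\dots,d).$$

Let $b$ be uniform in the open ball of radius $1/2$, so that $A(b)=\{0,b\}$. Two distinct weights in the simplex disagree with positive probability. By Lemma 6.5(A), $k=d-1$. Every learner therefore makes at least $(0.39-o(1))(d-1)\ln T$ mistakes, although the matrix is fixed.

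### 4.4 Extension: prediction error and its relation to regret

The following results do not require polyhedral states. Let $N(\eta)$ be the total number of rounds with $\theta^{*\top}(a_t-\hat a_t)>\eta$.

**Theorem 4.7.** Algorithm 3 has the following guarantees.

(A) For every $\theta^*$, we have $R_\infty\le5D+5$, and $N(\eta)\le(k+o(1))\log_2(1/\eta)$ as $\eta\downarrow0$. If $k=0$, then $M_\infty<\infty$.

(B) For almost every $\theta^*$, we have $P_T\le(k+o(1))\log_2T$.

(C) Let $\Theta$ be the simplex or the unit ball, and let $0<\delta\le1/2$. Outside a set of weights of volume $\delta$, we have $P_T=O(d\log(dT/\delta))$ for all $T$, with an absolute constant.

Part (A) describes the relation between the two notions of finiteness. For $k\ge1$, the $m$th largest per-round regret is at most $2^{-(1-o(1))m/k}$. The regrets are therefore summable, but by Theorem 4.1(B) infinitely many of them are positive for generic weights on MILPs.

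Part (B) is optimal within a factor $3.7$. To see this, apply Theorem 4.4 to $A(b)=\{\pm b/(2\|b\|)\}$, where every mistake has error $1$.

The two votes are not designed for efficient computation. Logarithmic rates also hold for a rule that commits to its weights before seeing the state and makes one forward solve per round.

**Proposition 4.8.** Maintain a convex set, initially $\Theta$, and predict with its centroid. A *cut* intersects this set with $\{\theta:\theta^\top(a_t-\hat a_t)\ge0\}$. For almost every $\theta^*$:

(A) Cutting at every mistake gives $M_T\le(2.19k+o(1))\ln T$ under the hypothesis of Theorem 4.2(B).

(B) Cutting only when $\|\hat a_t-a_t\|>1/t$ gives $\sum_{t\le T}\|\hat a_t-a_t\|^2\le9k\ln T+O(1)$ on arbitrary compact sets.

Centroids can be approximated in randomized polynomial time (Bertsimas and Vempala, 2004).

## 5. Proof Overview / Intuition

A learner that makes finitely many mistakes compresses the whole observation sequence into a finite list. There are only countably many such lists, and countably many thin sets have zero volume. This is why $k=0$ is necessary.

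For the rates, think of $K_T$ as having width about $1/T$ in $k$ directions and constant width in the others. The observations then carry about $k\ln T$ nats of information. Information alone does not force mistakes, because a very unbalanced split has far more entropy than error probability.

The main step rules this out. Near a generic weight, a semialgebraic model looks like a random hyperplane with a *uniformly distributed offset*. The consistent set is convex, so its one-dimensional marginals are log-concave. For a log-concave law cut at a uniform offset, the ratio of entropy to error probability lies between $2$ and $\kappa$, whatever the dimension and shape. Dividing $k\ln T$ by these numbers gives Theorem 4.4.

## 6. Technical Lemmas

### 6.1 Volume estimates

**Lemma 6.1.** There is a constant $c_\Theta$, at most $d^2$ for the simplex and the ball, with the following properties.

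(A) For every unit vector $v$, we have $\operatorname{vol}\{\theta:|\theta^\top v|\le r\}\le2c_\Theta r$.

(B) Let $A$ be compact with diameter at most $1$, and let $\varepsilon>0$ and $\eta\ge0$. The weights that have two $\eta$-optimal points of $A$ at distance more than $\varepsilon$ form a set of volume at most $8c_\Theta d^2\eta/\varepsilon^2$.

*Proof.* Let $\widetilde\Theta=\Theta$ if $D=d$, and $\widetilde\Theta=\operatorname{conv}(\Theta\cup\{0\})$ otherwise. Both events are preserved under $\theta\mapsto\lambda\theta$ for $0\le\lambda\le1$. It therefore suffices to bound their relative volumes in $\widetilde\Theta$.

Let $c_\Theta$ be half the surface area of $\widetilde\Theta$ divided by its $d$-dimensional volume. This equals $d(d+\sqrt d)/2$ for the simplex and $d/2$ for the ball. A hyperplane projection of a convex body has at most half its surface area. Hence a set that meets every line of a given direction in length at most $\ell$ has relative volume at most $c_\Theta\ell$. This proves (A).

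For (B), put $\varepsilon'=\varepsilon/(2\sqrt d)$. The two points differ by more than $2\varepsilon'$ in some coordinate $i$. So for some $c\in\varepsilon'\mathbb Z$, one lies in $A_-=\{a\in A:a_i\le c\}$ and the other in $A_+=\{a\in A:a_i\ge c+\varepsilon'\}$. Then

$$\Big|\max_{a\in A_+}\theta^\top a-\max_{a\in A_-}\theta^\top a\Big|\le\eta .$$

The difference increases at rate at least $\varepsilon'$ along $e_i$. The inequality thus holds on a length at most $2\eta/\varepsilon'$ of each such line. At most $d/\varepsilon'$ pairs $(i,c)$ have both sets nonempty, and summing over them gives (B). ∎

**Lemma 6.2.** There is $c>0$, depending on $K_\infty$, such that for $\lambda\ge1/4$ and $0<r\le1$,

$$\operatorname{vol}(\lambda K_\infty+r\Theta)\ge\max\{r^D,\ c\,r^k\}.$$

Any convex set containing $K_\infty$ and $\Theta\cap(\theta^*+rB)$ has volume at least $c(r/4)^k$.

*Proof.* The sum contains a translate of $r\Theta$. It also contains the orthogonal product of a $(D-k)$-dimensional ball of fixed radius and a $k$-dimensional ball of radius proportional to $r$. For the second claim, the set contains $(1-r/2)\theta^*+(r/2)\Theta$. Averaging with $K_\infty$ gives a translate of $\frac12K_\infty+\frac r4\Theta$. ∎

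### 6.2 Entropy versus error for log-concave laws

Let $H(z)=-z\ln z-(1-z)\ln(1-z)$.

**Lemma 6.3.** Let $F$ be the distribution function of a log-concave law on $\mathbb R$. Then

$$2\int\min(F,1-F)\ \le\ \int H(F)\ \le\ \kappa\int\min(F,1-F).$$

The left inequality is an equality for uniform laws.

*Proof.* For a point mass all terms vanish. Otherwise, $I(z)=F'(F^{-1}(z))$ is positive and concave on $(0,1)$, since its derivative is $(\ln F')'\circ F^{-1}$. Put $J(z)=1/I(z)+1/I(1-z)$. Substituting $z=F(b)$ gives

$$\int\min(F,1-F)=\int_0^{1/2}zJ(z)\,dz,\qquad\int H(F)=\int_0^{1/2}\frac{H(z)}z\,zJ(z)\,dz .$$

Three monotonicity properties hold on $(0,1/2]$:

- $J$ is nonincreasing, because it is convex and symmetric about $1/2$.
- $zJ(z)$ is nondecreasing, because $I(z)/z$ and $I(1-z)/z$ are nonincreasing.
- $H(z)/z$ is decreasing.

Chebyshev's integral inequality for $H(z)/z$ and $J$, under the measure $z\,dz$, bounds the ratio of the two integrals below by $\int_0^{1/2}H\big/\int_0^{1/2}z\,dz=2$. Equality holds when $J$ is constant. The same inequality for $H(z)/z$ and $zJ$, under $dz$, bounds the ratio above by $2\int_0^{1/2}H(z)/z\,dz=\kappa$. ∎

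### 6.3 Local structure of a semialgebraic model

We use the following published facts. The volume of the fibres of a uniformly bounded semialgebraic family is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (Comte, Lion and Rolin, 2000). In that structure (van den Dries and Miller, 1996):

- functions of one variable have one-sided limits in the extended reals;
- functions are $C^2$ off a closed definable null set, and their derivatives are definable;
- sets have null boundary and finitely many connected components.

**Lemma 6.4.** Under Assumption 4.3, almost every $\theta$ has an almost surely unique maximizer. Moreover, for almost every $\theta$ there are a finite measure $\Lambda_\theta$ on $B$, events $E_r\subset S$, and maps $s\mapsto(u,b)\in B\times[-1,1]$ on $E_r$ such that the following hold as $r\downarrow0$.

(a) Outside $E_r$ and an event of probability $o(r)$, one vertex is the unique maximizer on all of $\theta+rB$.

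(b) On $E_r$ there are vertices $y\ne y'$ such that, for $x\in B$, the unique maximizer at $\theta+rx$ is $y$ if $u^\top x>b$ and $y'$ if $u^\top x<b$.

(c) The measures $r^{-1}\Pr(E_r,\ (u,b)\in\cdot)$ converge weakly to $\Lambda_\theta\otimes\mathrm{Leb}_{[-1,1]}$.

The null sets of $\Lambda_\theta$ do not depend on $q$.

*Proof.* By semialgebraic cell decomposition, we may remove a null set so that $S$ is a finite disjoint union of open cells. On each cell the vertices are distinct smooth semialgebraic maps $y_1(s),y_2(s),\dots$, bounded in number. Put $v_{ij}=(y_i-y_j)/\|y_i-y_j\|$.

*Step 1: transversality.* For $\theta\in\Theta$, the space $V_0$ and $\theta$ together span $\mathbb R^d$. Hence $\Pi$ is injective on $\theta^\perp$. Three vertices are never collinear, so $v_{ij}$ and $v_{il}$ are linearly independent for distinct $i,j,l$. It follows that the maps

$$(s,\theta)\mapsto\theta^\top v_{ij}(s),\qquad(s,\theta)\mapsto\big(\theta^\top v_{ij}(s),\ \theta^\top v_{il}(s)\big)$$

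are submersions at their zeros. By the parametric transversality theorem, for almost every $\theta$, zero is a regular value of each of them as a function of $s$. In particular, ties at $\theta$ have probability zero.

*Step 2: the boundary of $S$.* Let $S_n$ be the compact set of points at distance at least $1/n$ from the complement of $S$. By definability, the limit

$$g_n(\theta)=\lim_{r\downarrow0}\frac1r\,\mathrm{Leb}\Big\{s\in S\setminus S_n:\ \min_{i\ne j}|\theta^\top v_{ij}(s)|\le r\Big\}$$

exists in $[0,\infty]$. Fatou's lemma, Fubini's theorem and Lemma 6.1(A) give

$$\int_\Theta g_n\le C\,\mathrm{Leb}(S\setminus S_n)\to0 .$$

Since $g_n$ is nonincreasing in $n$, we have $g_n(\theta)\to0$ for almost every $\theta$. Fix a $\theta$ that satisfies this and Step 1.

*Step 3: proof of (a) and (b).* On each cell and for $i<j$, let

$$E_r^{ij}=\{s:\ |\theta^\top v_{ij}|\le r,\ \ \theta^\top v_{il}>r\text{ and }\theta^\top v_{jl}>r\text{ for all }l\ne i,j\}.$$

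These sets are disjoint. Let $E_r$ be their union, and put $u=\Pi v_{ij}$ and $b=-\theta^\top v_{ij}/r$ on $E_r^{ij}$. Then (b) holds.

Let $s\notin E_r$, and let $y_i$ be a maximizer at $\theta$. If $y_i$ is not the unique maximizer on all of $\theta+rB$, then $0\le\theta^\top v_{ij}\le r$ for some $j$. Since $s\notin E_r$, a third index $l$ has $\theta^\top v_{il}\le r$ or $\theta^\top v_{jl}\le r$. In either case, $0\le\theta^\top(y_i-y_l)\le2r$.

On $S_n$ the distances between vertices are bounded below. So both $|\theta^\top v_{ij}|$ and $|\theta^\top v_{il}|$ are at most $C_nr$. By Step 1, these states have probability $O_n(r^2)$. The states outside $S_n$ contribute at most $\|q\|_\infty(g_n(\theta)+o(1))\,r$. Letting $n\to\infty$ proves (a).

*Step 4: proof of (c).* Let $\Sigma_{ij}$ be the set of states whose maximizing vertices at $\theta$ are exactly $y_i$ and $y_j$. It is relatively open in the smooth hypersurface $\{\theta^\top v_{ij}=0\}$. Let $\Lambda_\theta$ be the sum, over cells and pairs, of the images under $\Pi v_{ij}$ of the measures

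$$\frac{q(s)}{\|\nabla_s(\theta^\top v_{ij})\|}\,d\mathcal H^{p-1}(s)\quad\text{on }\Sigma_{ij}.$$

Since $q>0$, its null sets do not depend on $q$.

First insert a continuous cutoff that has compact support in $S$ and equals $1$ on $S_n$. Near the hypersurface, use $z=\theta^\top v_{ij}$ as a coordinate and substitute $z=-rb$. The indicator of $E_r^{ij}$ converges to that of $\Sigma_{ij}$, except where a third vertex ties. That exceptional set is $\mathcal H^{p-1}$-null by Step 1. Dominated convergence gives (c) with the cutoff.

The rescaled mass removed by the cutoff is asymptotically at most $\|q\|_\infty g_n(\theta)$. Letting $n\to\infty$ proves (c) and shows that $\Lambda_\theta$ is finite. ∎

The function $\Psi$ is definable, since up to a constant it is the volume under a semialgebraic graph. Hence there is a definable open set $U$ of full measure in the relative interior of $\Theta$ on which $\Psi$ is $C^2$ and $\nabla^2\Psi$ has locally constant rank.

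**Lemma 6.5.** Under Assumption 4.3, almost every $\theta^*\in U$ has the following properties.

(A) Almost surely, $K_\infty$ equals

$$C(\theta^*):=\{\theta\in\Theta:\ a^*(\theta^*,s)\text{ is optimal for }\theta\text{ for almost every }s\}.$$

(B) A point $\theta\in U$ lies in $C(\theta^*)$ if and only if $\nabla\Psi(\theta)=\nabla\Psi(\theta^*)$. The codimension of $C(\theta^*)$ is $\operatorname{rank}\nabla^2\Psi(\theta^*)$.

(C) If $w\in V_0$ satisfies $u^\top w=0$ for $\Lambda_{\theta^*}$-almost every $u$, then $\nabla^2\Psi(\theta^*)w=0$.

*Proof.* The suboptimality loss $\ell_s(\theta)=\max_{y\in Y(s)}\theta^\top(y-a^*(\theta^*,s))$ is nonnegative and $1$-Lipschitz.

(A) A countable dense subset of $C(\theta^*)$ lies in the closed set $K_\infty$ almost surely. Conversely, $T^{-1}\sum_{t\le T}\ell_{s_t}$ converges uniformly on $\Theta$ to $\mathbb E\,\ell_s$ almost surely. So $\mathbb E\,\ell_s$ vanishes on $K_\infty$.

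(B) The function $\int_S\ell_s\,ds$ is $\Psi$ minus its tangent plane at $\theta^*$, and its zero set is $C(\theta^*)$. This gives the first claim. By the constant rank theorem, the convex set $C(\theta^*)$ is, near $\theta^*$, a manifold of codimension $\operatorname{rank}\nabla^2\Psi(\theta^*)$.

(C) Let $\|w\|=1$, and apply Lemma 6.4 with the uniform density. The closed set $\{(u,b):|b|\le|u^\top w|\}$ is null for the limit measure. Hence $\ell_s(\theta^*+rw)$ vanishes outside a set of states of measure $o(r)$. It is always at most $r$, so its integral is $o(r^2)$. Thus $w^\top\nabla^2\Psi(\theta^*)w=0$, and the claim follows because the Hessian is positive semidefinite. ∎

## 7. Proofs of Theorems 4.1 and 4.2

We fix the state sequence. The statements for random sequences follow by Fubini's theorem.

**Proof of Theorem 4.1.** (A) At a mistake, $g=\hat a_t-a_t$ satisfies $\theta^{t\top}g\ge0>\theta^{*\top}g$. So $\Pi g\ne0$, and $u$ is well defined. Since $\theta^\circ+\rho u\in K_\infty$, we have $(\theta^\circ+\rho u)^\top g\le0$. Therefore $u^\top(\theta^t-\theta^\circ)\ge\rho$. At the $m$th mistake,

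$$\|\theta^{t+1}-\theta^\circ\|^2\le\|\theta^t-\theta^\circ\|^2-2\beta\rho\,m^{-1/2}+\beta^2/m .$$

Suppose that $M$ mistakes occur, and sum over $M/2<m\le M$. On this range $\sum m^{-1/2}\ge\sqrt M/2$ and $\sum1/m\le1$. Hence $\beta\rho\sqrt M\le\operatorname{diam}(\Theta)^2+\beta^2$.

(B) Fix the seed. The list of pairs $(t,a_t)$ at the mistakes determines all observations by induction, since $a_t=\hat a_t$ in the other rounds. It therefore determines $K_\infty$. Each $a_t$ lies in the finite set $Y(s_t)$, so there are only countably many finite lists.

Thus the weights with $M_\infty<\infty$ and $k\ge1$ are covered by countably many convex sets of dimension less than $D$. Fubini's theorem handles random seeds. ∎

**Proof of Theorem 4.2.** (A) Draw $\theta^*$ uniformly from $\Theta$. Given the seed and $a_1,\dots,a_{t-1}$, it is uniform on $K_{t-1}$. The conditional probability of a mistake is therefore at least $1-\max_yp_t(y)$, with equality for Algorithm 2.

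We use Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, §12.15). If the conditional probabilities of adapted events have a finite sum, then almost surely finitely many events occur. Otherwise, the number of events is asymptotic to the partial sums. Applying this to both learners proves (A).

This argument works on any convex set of weights in which almost every point has unique maximizers. We will also use it on slices of $\Theta$.

(B) Apply Lemma 6.1(A), with $r=2^{-j}j^{-2}$, to all normalized vertex differences of the first $2^j$ states. By Borel–Cantelli, for almost every $\theta^*$ the set $K_T$ contains $\Theta\cap(\theta^*+T^{-1-o(1)}B)$. Lemma 6.2 gives

$$\operatorname{vol}K_T\ge T^{-k-o(1)}.\tag{7.1}$$

Consider a learner that predicts each $y$ with probability at least $(1+\log_4p_t(y))_+$, using independent coins. This is possible: if $m$ of these numbers are positive, concavity bounds their sum by $m(1-\log_4m)$, which is at most $1$ for every integer $m\ge1$.

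Its error probability in round $t$ is at most $\log_4(1/p_t(a_t))$. These terms sum to $\log_4(1/\operatorname{vol}K_T)$. By (7.1) and Lévy's lemma, it makes at most $(k/2+o(1))\log_2T$ mistakes almost surely. Part (A) transfers this bound to Algorithm 2.

(C) Let $\Theta=d^{-1/2}(\{1\}\times[0,1]^D)$, with coordinates indexed by $0,\dots,D$. At level $j=1,2,\dots$, present the sets $\{0,(e_i-ce_0)/4\}$ for all $1\le i\le k$ and all odd multiples $c\in(0,1)$ of $2^{-j}$. The observations determine exactly $k$ coordinates, so the codimension is $k$.

Level $j$ takes $k2^{j-1}$ rounds. Exactly $k$ of them have $p_t=(1/2,1/2)$, and the outcomes of the others are already determined. The proof of (A) now gives the lower bound. ∎

## 8. Proof of Theorem 4.4

### 8.1 The vote on a transversal slice

Let $L$ be a $k$-dimensional affine subspace of the affine hull of $\Theta$, with $k\ge1$, that meets the relative interior of $\Theta$. Let $L_0$ be its direction space. Suppose that almost every point of $\Theta\cap L$, for Lebesgue measure on $L$, satisfies Lemma 6.4.

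Call such a relative interior point $\theta$ *identified* if no nonzero $w\in L_0$ is orthogonal to $\Lambda_\theta$-almost every $u$. Let $M_T^L$ count the mistakes of Algorithm 2 run on $\Theta\cap L$.

**Proposition 8.1.** For almost every identified $\theta^*\in\Theta\cap L$, almost surely

$$(k/\kappa-o(1))\ln T\ \le\ M_T^L\ \le\ (k/2+o(1))\ln T .$$

For $k=1$, the constant $\kappa$ may be replaced by $2$.

*Proof.* In this proof, $K_t$ and $\operatorname{vol}$ refer to $\Theta\cap L$. Put $r_t=\max_{\theta\in K_t}\|\theta-\theta^*\|$. In Steps 1 and 2 we fix an identified $\theta^*$, and constants may depend on it.

*Step 1: the size of $K_t$.* For each unit vector $w\in L_0$ there is $\zeta>0$ such that the open set

$$O_w=\{(u,b):\ 0<b<u^\top w-\zeta\ \text{ or }\ u^\top w+\zeta<b<0\}$$

has positive limit measure. By Lemma 6.4(c), a state lies in $E_r$ with $(u,b)\in O_w$ with probability at least $cr$, for small $r$. By Lemma 6.4(b), such a state excludes $\theta^*+rx$ from the consistent set for every unit $x$ with $\|x-w\|<\zeta$.

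Finitely many of these neighbourhoods cover the unit sphere of $L_0$. Since $K_t$ is convex and contains $\theta^*$,

$$\Pr(r_t\ge r)\le Ce^{-ctr}\qquad(0<r\le r_0).\tag{8.1}$$

Let $r'_j$ be the radius obtained from rounds $2^{j-1}<t\le2^j$ alone. The variables $2^jr'_j$ are independent. By (8.1) and $r'_j\le2$, their second moments are uniformly bounded. Also $r_t\le r'_j$ for $t\ge2^j$. Kolmogorov's strong law gives, almost surely,

$$\sum_{t\le T}r_t\le O(1)+\sum_{j\le\log_2T}2^jr'_j=O(\ln T).\tag{8.2}$$

By monotonicity, $r_T=O(\ln T/T)$.

In the other direction, Lemma 6.4 shows that a state splits $\theta^*+rB$ with probability $O(r)$. Apply Borel–Cantelli to the first $2^j$ states with $r=2^{-j}j^{-2}$. It shows that $K_T$ contains a ball of $L$ of radius $T^{-1-o(1)}$. Hence, almost surely,

$$\ln(1/\operatorname{vol}K_T)=(k+o(1))\ln T.\tag{8.3}$$

*Step 2: entropy and error in one round.* Let $K\subset L\cap(\theta^*+rB)$ be convex with positive volume. A fresh state divides $K$ into volume fractions $p(y)$. Define

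$$e(K)=\mathbb E\big[1-\max_yp(y)\big],\qquad h(K)=\mathbb E\Big[-\sum_yp(y)\ln p(y)\Big].$$

Let $\nu$ be the uniform law on $(K-\theta^*)/r$, and put $F_\nu(u,b)=\nu\{x:u^\top x\le b\}$. We claim that, uniformly in $K$ as $r\downarrow0$,

$$\begin{aligned}e(K)&=r\iint\min(F_\nu,1-F_\nu)\,db\,d\Lambda_{\theta^*}+o(r),\\ h(K)&=r\iint H(F_\nu)\,db\,d\Lambda_{\theta^*}+o(r).\end{aligned}\tag{8.4}$$

Let $\varphi$ denote either $\min(z,1-z)$ or $H(z)$. The number of vertices is bounded. So by Lemma 6.4(a) and (b), the left side equals $\mathbb E[\varphi(F_\nu(u,b));E_r]+o(r)$, uniformly in $K$.

If (8.4) failed, it would fail along some sequence $r_n\to0$ with laws $\nu_n$ converging weakly to a law $\nu_\infty$ on $B$. Whenever $(u_n,b_n)\to(u,b)$ and $\nu_\infty\{u^\top x=b\}=0$, we have

$$F_{\nu_n}(u_n,b_n)\to F_{\nu_\infty}(u,b).$$

For each $u$, only countably many $b$ are exceptional. By Lemma 6.4(c) and the extended continuous mapping theorem, the left side divided by $r_n$ tends to $\iint\varphi(F_{\nu_\infty})\,db\,d\Lambda_{\theta^*}$. By dominated convergence, the double integral on the right has the same limit. This contradiction proves (8.4).

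Under $\nu$, the variable $u^\top x$ is log-concave and takes values in $[-1,1]$. Lemma 6.3 and (8.4) therefore give, uniformly in $K$,

$$2e(K)-o(r)\ \le\ h(K)\ \le\ \kappa\,e(K)+o(r).\tag{8.5}$$

If $k=1$, each marginal is uniform or a point mass, so $h(K)=2e(K)+o(r)$.

*Step 3: summation.* Now draw $\theta^*$ uniformly from $\Theta\cap L$, and let $\mathcal F_t=\sigma(s_1,a_1,\dots,s_t,a_t)$. Given $\mathcal F_{t-1}$ and $s_t$, the weight is uniform on $K_{t-1}$.

Given $\mathcal F_{t-1}$, the mistake indicator thus has mean $e(K_{t-1})$. The variable

$$Z_t=\ln\frac{\operatorname{vol}K_{t-1}}{\operatorname{vol}K_t}=\ln\frac1{p_t(a_t)}$$

has mean $h(K_{t-1})$. The sum $\sum_yp_t(y)\ln^2p_t(y)$ is bounded, and it vanishes unless $s_t$ splits $K_{t-1}$. So both conditional variances are at most a constant times the probability of a split.

On the event that $\theta^*$ is identified, that probability is $O(r_{t-1})$. By (8.2), both predictable quadratic variations are then $O(\ln T)$. The strong law for square-integrable martingales (Williams, 1991, §§12.13–12.14) and (8.3) give, almost surely on this event,

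$$M_T^L=\sum_{t\le T}e(K_{t-1})+o(\ln T),\qquad\sum_{t\le T}h(K_{t-1})=(k+o(1))\ln T .$$

Finally, sum (8.5) with $K=K_{t-1}$ and $r=r_{t-1}$. Since $r_t\to0$, the error terms total $o(\ln T)$ by (8.2). The proposition follows. ∎

### 8.2 From slices to the whole weight space

The formula for $k$ is Lemma 6.5(A) and (B). If $k=0$, the lower bound is trivial and the upper bound follows from Theorem 4.2(B).

Let $\theta_0\in U$ have Hessian rank $k\ge1$. Let $L_0$ be the range of $\nabla^2\Psi(\theta_0)$, and let $Q$ be the orthogonal projection onto $L_0$. The map

$$\theta\mapsto(z,w)=\big(Q\nabla\Psi(\theta),\ (I-Q)(\theta-\theta_0)\big)$$

has an invertible derivative at $\theta_0$. It is therefore a $C^1$ diffeomorphism from a neighbourhood $O\subset U$ onto a product of two balls. We choose $O$ so that the rank equals $k$ throughout. The coordinates have two properties.

- Fixing $w$ gives a piece of a translate $L_w$ of $L_0$. Throughout $O$, we have $L_0\cap\ker\nabla^2\Psi=\{0\}$.
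- Fixing $z$ gives a connected manifold with tangent space $\ker(Q\nabla^2\Psi)=\ker\nabla^2\Psi$. So $\nabla\Psi$ depends only on $z$.

By Fubini's theorem, for almost every $w$, Lemma 6.4 holds at almost every point of $\Theta\cap L_w$, and Lemma 6.5 holds at almost every point of $O\cap L_w$. Call such a $w$ good. By Lemma 6.5(C), almost every point of $O\cap L_w$ is then identified.

*Lower bound.* Fix a learner and a good $w$. Theorem 4.2(A), applied on $\Theta\cap L_w$, compares this learner with the vote on that slice. Proposition 8.1 then gives the lower bound at almost every point of $O\cap L_w$. Integrating over $w$ gives it at almost every point of $O$.

*Upper bound.* Fix one good $w_1$. For almost every $(z,w)$, Lemma 6.5(B) and uniqueness show that the weights $(z,w)$ and $(z,w_1)$ produce the same observations almost surely. By Proposition 8.1, the vote on $\Theta\cap L_{w_1}$ therefore makes at most $(k/2+o(1))\ln T$ mistakes for almost every $\theta^*\in O$. This vote is itself a learner. Theorem 4.2(A), applied on $\Theta$, transfers its bound to Algorithm 2.

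Countably many neighbourhoods $O$ cover the points of $U$ with positive rank. ∎

**Proof of Corollary 4.5.** By Theorem 4.1, condition 1 is equivalent to $k=0$ almost everywhere.

Under condition 2, the maximizer is constant on each chamber of the finite arrangement, for almost every state. Hence $k=0$ almost everywhere.

Conversely, suppose that $k=0$ almost everywhere. Then $\Psi$ is affine on each of the finitely many components of $U$. By convexity and continuity, it is a maximum of finitely many affine functions on $\Theta$.

On the interior of each linearity region, the convex integrand $\max_{y\in Y(s)}\theta^\top y$ must be affine for almost every $s$. Two maximizers at a point $\theta$ of this interior would differ by a vector orthogonal to both $\theta$ and $V_0$, so they coincide. The boundaries of the regions lie in finitely many hyperplanes. ∎

## 9. Proofs of Theorem 4.7 and Proposition 4.8

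**Proof of Theorem 4.7.** (A) Let $G$ and $\hat G$ be the sets of voters approving $a_t$ and $\hat a_t$, and let $W$ denote the current weight. The total weight after the update is

$$W(G)+W(G\setminus\hat G)\le W(\hat G)+W(G\setminus\hat G).$$

So the total weight never exceeds its initial value $1$.

Consider the voters at scale $i$ whose weight vectors lie in

$$\Gamma_i=\Big(1-\frac{\tau_i}2\Big)\frac{\theta^*+K_\infty}2+\frac{\tau_i}2\,\Theta .$$

Each $\theta\in\Gamma_i$ is within distance $\tau_i$ of a midpoint $(\theta^*+\theta')/2$ with $\theta'\in K_\infty$. It therefore approves every $a_t$, and

$$\theta^\top(a_t-\hat a_t)\ge\tfrac12\theta^{*\top}(a_t-\hat a_t)-\tau_i .$$

Its weight doubles whenever the regret of the round exceeds $4\tau_i$. Hence

$$2^{N(4\tau_i)}\operatorname{vol}\Gamma_i\le(i+1)(i+2).$$

If $k=0$, then $\Gamma_0$ has positive volume, so $M_\infty=N(0)<\infty$. For general $k$, take $i=j+2$ and apply Lemma 6.2:

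$$N(2^{-j})\le\log_2\big((j+3)(j+4)\big)+\min\{D(j+3),\ kj+O(1)\}.\tag{9.1}$$

This gives the bound on $N(\eta)$.

Every $x\in[0,1]$ satisfies $x\le\sum_{j\ge1}2^{-j}\mathbf 1\{x>2^{-j}\}$. Together with Jensen's inequality for the logarithm, this gives

$$R_\infty\le\sum_{j\ge1}2^{-j}N(2^{-j})\le5D+\log_230\le5D+5 .$$

(B) and (C). Put

$$\eta_{t,j}=\frac{\delta\,8^{-j}}{32\,c_\Theta d^2\,t\ln^2(t+1)} .$$

Apply Lemma 6.1(B) to $A(s_t)$ with $\varepsilon=2^{-j}$ and $\eta=\eta_{t,j}$, for all $t,j\ge1$. Since $\sum_t1/(t\ln^2(t+1))<4$, the excluded weights have total volume at most $\delta$.

For any other $\theta^*$, a round $t\le T$ with $\|\hat a_t-a_t\|>2^{-j}$ has regret above $\eta_{T,j}$. Thus

$$P_T\le\sum_{j\ge1}2^{-j}N(\eta_{T,j}).$$

Moreover,

$$\log_2(1/\eta_{T,j})=\log_2T+3j+2\log_2\ln(T+1)+\log_2(32c_\Theta d^2/\delta).$$

The first term of the minimum in (9.1) now gives (C). The second gives $P_T\le k\log_2T+O(\log\log T)$. Since $\delta$ is arbitrary, (B) follows. ∎

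**Proof of Proposition 4.8.** At a cut, the centroid $\theta^t$ satisfies

$$\theta^{t\top}(a_t-\hat a_t)\le0<\theta^{*\top}(a_t-\hat a_t).$$

Every halfspace containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum, 1960). Each cut therefore reduces the logarithm of the volume by at least $\ln(e/(e-1))>0.458$.

For (A), the maintained set contains $K_T$, so (7.1) applies.

For (B), use Lemma 6.1(B) with $\varepsilon=1/t$ and $\eta_t=\delta/(16c_\Theta d^2t^4)$. Outside a set of weights of volume $\delta$, every cut up to round $T$ retains $K_\infty$ and $\Theta\cap(\theta^*+\eta_TB)$. By Lemma 6.2, there are at most $4k\ln T/0.458+O(1)$ cuts. Each contributes at most $1$ to the squared error, and the other rounds contribute at most $\sum_tt^{-2}$. Since $\delta$ is arbitrary, (B) follows. ∎

## 10. Conclusion

For almost every true weight, loss of dimension in the consistent set is the only obstruction to finite-step attainment in online inverse optimization of MILPs. In semialgebraic models, each lost dimension costs between $0.39\ln T$ and $0.5\ln T$ mistakes. The same codimension controls the prediction error on arbitrary compact feasible regions.

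The sharp constants are asymptotic, and the time needed to approach them depends on the model and on $\theta^*$. The results also assume exact observations and states that do not adapt to the learner. It remains open to determine the best lower constant in Theorem 4.4 for $k\ge2$, and to find the corresponding law for noisy observations.
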